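\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Optimal Prefix Codes over Countably Infinite Alphabets: What the First $n$ Probabilities Determine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For binary prefix coding of a finite-entropy source with nonincreasing probabilities, we characterize the length vectors that can begin an optimal code when only $p_1,\ldots,p_n$ are known. There may be $2^n$ such vectors, but their longest common initial segment can be computed with a number of arithmetic operations and comparisons polynomial in $n$ and $\log(1/p_n)$. This gives a top-down algorithm that outputs each codeword as soon as the probabilities read so far determine its length and all earlier lengths. It produces the whole code whenever the optimal lengths are unique. For a power law $p_i=\gamma i^{-s}(1+O(1/i))$ with $s>1$, we prove that the first $k$ lengths require $\Omega(k^{s/(s-1)})$ probabilities. For the zeta distribution with almost every $s>1$, this bound is attained up to a power of $\log k$.
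\end{abstract}

\section{Introduction and Motivation}

Let a discrete memoryless source have probabilities $p_1\ge p_2\ge\cdots>0$ and finite entropy. Huffman's algorithm \cite{Huffman} starts from the two least likely symbols, and such a source has none. A procedure that reads the probabilities in order must instead commit to the short codewords while infinitely many probabilities are still unknown.

The classical constructions avoid this difficulty by assuming a special tail. Golomb \cite{Golomb} and Gallager and Van Voorhis \cite{GVV} treated geometric distributions. Humblet \cite{Humblet}, Abrahams \cite{Abrahams} and Kato \textit{et al.} \cite{Kato} gave conditions on the tail under which the problem reduces to a finite one. Golin and Ma \cite{GolinMa} gave algorithms for generalizations of the geometric distribution.

For general sources, Linder \textit{et al.} \cite{Linder} proved that the Huffman codes of the truncated sources have a subsequence converging to an optimal code; see also \cite{Chow}. Klimesh and McEliece \cite{Klimesh} proved that a code with the sibling property exists, is optimal, and has a unique list of node probabilities. These theorems do not say at which point a given length has become final. Baer \cite{Baer} reports, for example, that an unpublished study by Kato of the zeta distribution with exponent $2$ fixed the first length and left two candidates for each of the next nine.

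Recently, Liu and Yan \cite{LiuYan} studied how little information is needed to fix a length. They proved that
\begin{equation}\label{eq:LY}
\frac{2}{2^{m+1}+1}<p_1<\frac{1}{2^m-1}
\end{equation}
forces $l_1=m$. They also proved that the optimal lengths are $l_i=i$ if all the ratios
\begin{equation}\label{eq:alpha}
\alpha_i=\frac{p_i}{1-p_1-\cdots-p_{i-1}}
\end{equation}
exceed $2/5$, and pointed out that $l_k$ can then be confirmed from $p_1,\ldots,p_k$. For finite sources, conditions of the type \eqref{eq:LY} go back to earlier work on Huffman codes \cite{Johnsen,Montgomery}. Partly known sources have also been studied in order to bound the redundancy \cite{Mohajer,Blanes}.

The two results of \cite{LiuYan} are cases of one question: \emph{given $p_1,\ldots,p_n$ and nothing else, what can the first $n$ optimal lengths be?} We answer it for binary codes and every $n$. The contributions are as follows.
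\begin{enumerate}
\item We give a necessary and sufficient condition for a length vector to be possible (Theorem~\ref{thm:crit}). The unknown tail is replaced by one explicit function of its total probability and of the Kraft sum left to it. As a consequence, we describe by intervals for the $\alpha_k$ all sources for which $p_1,\ldots,p_k$ determine $l_1,\ldots,l_k$ for every $k$ (Corollary~\ref{cor:int}).
\item We compute the longest initial segment of lengths that $p_1,\ldots,p_n$ determine, in a number of operations polynomial in $n$ and $\log(1/p_n)$ (Theorem~\ref{thm:alg}). The resulting top-down algorithm outputs the whole code whenever the optimal lengths are unique. If $1,p_1,p_2,\ldots$ are linearly independent over $\mathbb{Q}$, no correct sequential procedure outputs an initial segment earlier (Corollary~\ref{cor:top}).
\item We find how far one must read for a power law $p_i=\gamma i^{-s}(1+O(1/i))$. The first $k$ lengths always require $\Omega(k^{s/(s-1)})$ probabilities. For the zeta distribution with almost every $s>1$, a further factor $O((\log k)^{3/(s-1)})$ suffices (Theorem~\ref{thm:pow}).
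\end{enumerate}

Several tools are borrowed. Tails with probabilities proportional to their Kraft weights appear in \cite{Mohajer,Blanes}. The decomposition of a length into unit steps is that of Larmore and Hirschberg \cite{LH}. The representation of codes by paths, and the exchange of crossing paths, follow \cite{LP,AST}. The exchange rule of Section~\ref{sec:pow} is close to the strong monotonicity of Congero and Zeger \cite{CZ}.

\section{Preliminary}

In this section we fix the terminology, recall the existence theorem, and introduce the function that will stand in for the unknown tail.

\subsection{Notations}

Logarithms are to base $2$. A \emph{source} is an infinite sequence $p_1\ge p_2\ge\cdots>0$ with sum $1$ and finite entropy. By Kraft's theorem, we identify a \emph{code} with a sequence of positive integers $l_i$ satisfying $\sum_i2^{-l_i}\le1$. Its \emph{cost} is $\sum_ip_il_i$. Sorting the lengths does not increase the cost, so we reserve the term \emph{optimal code} for a nondecreasing code of minimum cost.

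A \emph{head} is a list $p_1\ge\cdots\ge p_n>0$ with
\[
\eps=1-p_1-\cdots-p_n>0 .
\]
A \emph{completion} of the head is a source that begins with it. A \emph{vector} is an $n$-tuple $l$ of positive integers, in any order, with $\kappa(l)>0$. Here
\[
\kappa(l)=1-\sum_{i=1}^n2^{-l_i},\qquad C(l)=\sum_{i=1}^np_il_i .
\]

\begin{definition}
A vector is \emph{admissible} if it consists of the first $n$ lengths of an optimal code of some completion. For $k\le n$, the head \emph{determines the first $k$ lengths} if all admissible vectors have the same first $k$ entries. For a source, $N(k)$ is the least $n\ge k$ for which $p_1,\ldots,p_n$ determine the first $k$ lengths, and $N(k)=\infty$ if there is no such $n$.
\end{definition}

Clearly $N(k)$ is nondecreasing in $k$, and lengths determined by a head are determined by every extension of it.

\subsection{Existence of Optimal Codes and the Interpolated Logarithm}

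\begin{theorem}[\cite{Linder}]\label{thm:LTZ}
Every source has an optimal code, and an optimal code satisfies $\sum_i2^{-l_i}=1$.
\end{theorem}

We use two elementary facts about powers of two.
\begin{itemize}
\item[(P1)] If powers of two, none larger than $2^{-h}$, are added in nonincreasing order, the partial sums take every positive multiple of $2^{-h}$ below the total. Indeed, each term divides both this multiple and the preceding partial sum.
\item[(P2)] If a sum of $t$ powers of two, the smallest being $2^{-d}$, is a multiple of $2^{-b}$, then $d\le b+t-1$. Indeed, while $d>b$ the smallest terms can be merged in pairs, which lowers $d$ by one and $t$ by at least one.
\end{itemize}

Let $\Lambda$ be the piecewise linear function that agrees with $\log$ at the powers of two:
\[
\Lambda(r)=j-1+2^{-j}r\qquad\text{for }2^j\le r\le2^{j+1},\ j\in\Z .
\]
It is increasing and concave, and $\Lambda(2r)=\Lambda(r)+1$. It equals $r-1$ on $[1,2]$ and $2(r-1)$ on $[\frac12,1]$. Moreover,
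\begin{equation}\label{eq:super}
\Lambda(rr')\ge\Lambda(r)+\Lambda(r').
\end{equation}
To see this, scale so that $r,r'\in[1,2]$. Then \eqref{eq:super} reads $(r-1)(r'-1)\ge0$ if $rr'\le2$, and $(2-r)(2-r')\ge0$ otherwise.

\begin{definition}
For a fixed head, a vector $l'$ \emph{beats} a vector $l$ if
\[
C(l')-C(l)<\eps\,\Lambda\bigl(\kappa(l')/\kappa(l)\bigr).
\]
A nondecreasing vector is \emph{stable} if no vector beats it.
\end{definition}

\section{Properties of Stable Vectors}

We fix a head throughout this section. We first relate $\Lambda$ to the cost of recoding a tail. We then show that the stable vectors are organized by the single number $\kappa$, and give the minimization routine used by the algorithm.

\subsection{Recoding the Tail}

\begin{lemma}\label{lem:tail}
Let $q_1,q_2,\ldots>0$ have sum $\eps$. Let $h\le m_1\le m_2\le\cdots$ be integers with $\sum q_im_i<\infty$ and $\sum2^{-m_i}=\theta=M2^{-h}$, where $M$ is an integer. Let $0<x<1$, and define $j\in\Z$ by $2^j\theta\le x<2^{j+1}\theta$.
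\begin{enumerate}
\item If $x$ is a multiple of $2^{j-h}$, there are positive integers $m'_i$ with $\sum2^{-m'_i}=x$ and $\sum q_i(m_i-m'_i)\ge\eps\Lambda(x/\theta)$.
\item If $q_i=\eps2^{-m_i}/\theta$ for all $i$, then any integers $m'_i$ with $\sum2^{-m'_i}\le x$ satisfy $\sum q_i(m_i-m'_i)\le\eps\Lambda(x/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Write $x=(M+t)2^{j-h}$ with $0\le t<M$. By (P1), the indices split into $M$ groups of Kraft sum $2^{-h}$. Subtract $j$ from every $m_i$, and subtract a further $1$ in the $t$ most probable groups. The new Kraft sum is $x<1$, so the new lengths are positive. The saving is at least $\eps(j+t/M)=\eps\Lambda(x/\theta)$.

2) By Jensen's inequality,
\[
\sum_i\frac{q_i}{\eps}(m_i-m'_i)=\sum_i\frac{q_i}{\eps}\Lambda\bigl(2^{m_i-m'_i}\bigr)\le\Lambda\Bigl(\frac1\theta\sum_i2^{-m'_i}\Bigr)\le\Lambda(x/\theta).\qedhere
\]
\end{proof}

For $\theta>0$ and a vector $l$, put
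\[
\Phi_\theta(l)=C(l)-\eps\Lambda(\kappa(l)/\theta).
\]
A vector $l$ is unbeaten exactly when it minimizes $\Phi_{\kappa(l)}$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item The set of minimizers of $\Phi_\theta$ is finite and nonempty. Sorting a minimizer gives a minimizer, and this sorted vector is stable. In particular, every beaten vector is beaten by a stable vector.
\item If $\theta\in(0,1)$ is a dyadic rational, there is a completion for which the vectors that begin an optimal code are exactly the nondecreasing minimizers of $\Phi_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $\Phi_\theta(l)\ge C(l)-\eps\Lambda(1/\theta)$, so only finitely many vectors lie below any given value. Sorting preserves $\kappa$ and does not increase $C$. If $l$ is a minimizer, then for every $l'$, by \eqref{eq:super},
\[
C(l')-C(l)\ge\eps\bigl[\Lambda(\kappa(l')/\theta)-\Lambda(\kappa(l)/\theta)\bigr]\ge\eps\Lambda(\kappa(l')/\kappa(l)).
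\]
For the last assertion, take $\theta$ to be the value of $\kappa$ at the beaten vector.

2) Choose $h$ so large that $M=2^h\theta$ is an integer, that $\eps/M<p_n$, and that $x=\kappa(l)$ satisfies the divisibility condition of Lemma~\ref{lem:tail} for every minimizer $l$. Let $(m_i)$ consist of $M-1$ copies of $h$ followed by $h+1,h+2,\ldots$. Complete the head by $q_i=\eps2^{-m_i}/\theta$.

By Lemma~\ref{lem:tail}, a code beginning with $l$ costs at least $\Phi_\theta(l)+\sum q_im_i$, and this bound is attained when $l$ is a minimizer. So the codes of minimum cost begin with exactly the minimizers. Since $q_1<p_n$, no tail length in such a code is smaller than an entry of $l$. If $l$ is nondecreasing, sorting the tail therefore gives an optimal code beginning with $l$.
\end{proof}

\subsection{The Kraft Sum Left to the Tail}

For $0<x<1$ let
\[
F(x)=\min\{C(l):\kappa(l)\ge x\},
\]
and put $F(x)=\infty$ for $x\ge1$. A number $x\in(0,1)$ is \emph{stable} if $x=\kappa(l)$ for some stable vector $l$. We say that $y$ \emph{beats} $x$ if $F(y)-F(x)<\eps\Lambda(y/x)$. Finally, let
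\[
L=n+1+\lfloor\log(1/p_n)\rfloor,\qquad G=2^{-L}\Z\cap(0,1).
\]

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item A stable number is beaten by no number. Every other number in $(0,1)$ is beaten by a stable number.
\item A stable vector $l$ has $C(l)=F(\kappa(l))$. If $x$ is stable, then every nondecreasing vector $l$ with $\kappa(l)\ge x$ and $C(l)=F(x)$ is stable and has $\kappa(l)=x$.
\item The entries of a stable vector are at most $L$. Hence all stable numbers lie in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Lambda$ is increasing,
\[
\mu(x):=\min_l\Phi_x(l)=\min_y\bigl[F(y)-\eps\Lambda(y/x)\bigr]\le F(x),
\]
and $x$ is unbeaten exactly when $\mu(x)=F(x)$. If $l$ is stable and $x=\kappa(l)$, then $\mu(x)=C(l)\ge F(x)$. So $x$ is unbeaten and $C(l)=F(x)$.

Conversely, let $x$ be unbeaten and let a nondecreasing $l$ attain $F(x)$. Then $F(x)\le\Phi_x(l)=F(x)-\eps\Lambda(\kappa(l)/x)$. This forces $\kappa(l)=x$ and shows that $l$ is stable. If $x$ is beaten, take a stable minimizer $l$ of $\Phi_x$; then $\kappa(l)$ beats $x$. This proves 1) and 2).

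For 3), let $l$ be stable and consider the integer $M=2^{l_n}\kappa(l)$. If $M\ge2$, lowering $l_n$ by one multiplies $\kappa$ by $1-1/M$, so stability gives $p_n\le2\eps/M$. In all cases, $M\le2/p_n$. Writing $M$ in binary, the identity $\sum2^{-l_i}+M2^{-l_n}=1$ expresses $1$ as a sum of at most $n+1+\lfloor\log M\rfloor$ powers of two. By (P2), $l_n\le n+\lfloor\log M\rfloor\le L$.
\end{proof}

For $0\le a\le n$, let $S(a)$ be the sum of the $a$ smallest probabilities of the head. This is a convex function of $a$. A \emph{path} is an integer sequence $(z_j)_{j\ge0}$ with $z_0=1-n$ whose \emph{steps} $a_j=z_{j+1}-2z_j$ lie in $\{0,\ldots,n\}$ and vanish for large $j$. Its \emph{cost} is $\sum_jS(a_j)$, and its \emph{value} is
\[
\lim_{j\to\infty}2^{-j}z_j=1-n+\sum_ja_j2^{-j-1}.
\]
The rule $a_j=\#\{i:l_i>j\}$ is a bijection from nondecreasing vectors to paths of positive value with nonincreasing steps. It takes $C$ to the cost and $\kappa$ to the value, and it preserves the lexicographic order. If the steps of a path are not nonincreasing, sorting them keeps the cost and strictly increases the value. Hence $F(x)$ is the least cost of a path of value at least $x$.

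The termwise minimum $z\wedge z'$ and maximum $z\vee z'$ of two paths are paths, and
\begin{equation}\label{eq:submod}
\operatorname{cost}(z\wedge z')+\operatorname{cost}(z\vee z')\le\operatorname{cost}(z)+\operatorname{cost}(z').
\end{equation}
Indeed, at each $j$ the two new steps lie between the two old steps and have the same sum, and $S$ is convex.

\begin{lemma}\label{lem:lattice}
\begin{enumerate}
\item The function $\Delta(x)=F(2x)-F(x)$ is nondecreasing on $(0,1)$.
\item Let $l^-$ and $l^+$ be the lexicographically first and last stable vectors. Then $\kappa(l^-)$ is the least stable number and $\kappa(l^+)$ is the greatest.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Since $\Delta=\infty$ on $[\frac12,1)$, let $x\le y<\frac12$. Let $z$ and $z'$ be the paths of nondecreasing vectors attaining $F(x)$ and $F(2y)$. The path $z''=(1-n,z'_0,z'_1,\ldots)$ has value at least $y$ and cost $F(2y)+S(n-1)$.

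The path $z\vee z''$ has value at least $y$. The path $z\wedge z''$ has value at least $x$, and it begins with $1-n,1-n$ because $z_1=2-n$. Deleting its first term doubles its value and lowers its cost by $S(n-1)$. Now \eqref{eq:submod} gives $F(2x)+F(y)\le F(x)+F(2y)$.

2) Let $x$ be the least stable number, let $z'$ be the path of a stable vector of value $x$, and let $z$ be the path of $l^-$. The paths $z\wedge z'$ and $z\vee z'$ have values $x$ and $\kappa(l^-)$. By \eqref{eq:submod} and Lemma~\ref{lem:F}, the first has cost $F(x)$. Its steps are nonincreasing, since otherwise sorting them would contradict part 2) of Lemma~\ref{lem:F}. So it is the path of a stable vector. It is termwise at most $z$, so it equals $z$, and $\kappa(l^-)=x$. The argument for $l^+$ is the same with $\wedge$ and $\vee$ exchanged.
\end{proof}

\subsection{Minimization with a Convex Term}

Let $F_H(x)\ge F(x)$ be the minimum defining $F(x)$, restricted to vectors with entries at most $H$. It is $\infty$ if there is no such vector. Equivalently, $F_H(x)$ is the least cost of a path of value at least $x$ with $a_j=0$ for $j\ge H$. We have
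\begin{equation}\label{eq:FH}
F(x)=F_{b+n}(x)\qquad\text{for }x\in2^{-b}\Z\cap(0,1).
\end{equation}
To see this, let $l$ attain $F(x)$ and have largest entry $d>b$. Then $\kappa(l)=x$, since otherwise that entry could be lowered. Hence $d<b+n$ by (P2).

\begin{lemma}\label{lem:convex}
Let $J$ be a nonempty interval of the grid $2^{-H}\Z\cap(0,1)$, and let $\varphi:J\to\mathbb{R}$ be convex. Then
\[
\min_{x\in J}\bigl[F_H(x)+\varphi(x)\bigr]
\]
can be computed with a number of arithmetic operations, comparisons and evaluations of $\varphi$ polynomial in $n$ and $H$. The same bound holds for finding the lexicographically first and last paths that attain a finite value $F_H(x)$, for a given grid point $x$.
\end{lemma}

\begin{proof}
For $m\in\Z$ put $f_H(m)=\min\{\varphi(x):x\in J,\ x\le m2^{-H}\}$, with $\min\emptyset=\infty$. After a minimizer of $\varphi$ has been found by bisection, each value of $f_H$ costs one evaluation of $\varphi$. For $j=H-1,\ldots,0$ define
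\begin{equation}\label{eq:dp}
f_j(z)=\min_{0\le a\le n}\bigl[S(a)+f_{j+1}(2z+a)\bigr].
\end{equation}
The required minimum is $f_0(1-n)$. We obtain $f_j$ from $f_{j+1}$ by applying the operation
\[
(T_pf)(m)=\min\{f(m),\,p+f(m+1)\}
\]
for $p=p_1,\ldots,p_n$, and then restricting to even arguments.

We claim that every function that arises is nonincreasing and convex, infinite for $m\le-2n$, and finite and constant for $m\ge2^H$. Given such an $f$, there is a least $m^*$ with $f(m^*)<\infty$ and $f(m^*)-f(m^*+1)\le p$, and bisection finds it. Then $T_pf(m)=p+f(m+1)$ for $m<m^*$, and $T_pf(m)=f(m)$ for $m\ge m^*$. Thus $T_p$ inserts $p$ into the sorted sequence of decrements of $f$, which preserves convexity and monotonicity. Restriction to even arguments preserves them too. By induction each $f_j$ is infinite for $m\le-n$, and the claim follows.

Store each function as a list of intervals, on each of which it has the form $m\mapsto c+f_H(2^em+d)$. The formula for $T_pf$ lengthens the list by at most one, and restriction to even arguments does not lengthen it. All lists therefore have at most $nH+1$ entries, and the computation is polynomial.

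For the last assertion, take $J=\{x\}$ and $\varphi=0$. Start at $z_0=1-n$ and always choose the least, or always the greatest, minimizing $a$ in \eqref{eq:dp}.
\end{proof}

\section{Main Results}

We first prove that the stable vectors are the ones that occur in optimal codes. We then compute what they have in common, and finally estimate $N(k)$ for power laws.

\subsection{The Possible Lengths of the First $n$ Symbols}

\begin{theorem}\label{thm:crit}
Let $p_1,\ldots,p_n$ be a head. A nondecreasing vector $l$ is admissible if and only if it is stable, that is, if and only if every vector $l'$ satisfies
\begin{equation}\label{eq:crit}
\sum_{i=1}^np_i(l'_i-l_i)\ \ge\ \Bigl(1-\sum_{i=1}^np_i\Bigr)\,\Lambda\!\left(\frac{1-\sum_{i=1}^n2^{-l'_i}}{1-\sum_{i=1}^n2^{-l_i}}\right).
\end{equation}
\end{theorem}

\begin{proof}
A stable vector is admissible by part 2) of Lemma~\ref{lem:phi} with $\theta=\kappa(l)$.

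Conversely, let $l$ begin an optimal code of some completion. Put $h=l_n$ and $\theta=\kappa(l)=M2^{-h}$. The remaining lengths are at least $h$, and their Kraft sum is $\theta$ by Theorem~\ref{thm:LTZ}. We first show that
\begin{equation}\label{eq:2M}
\eps\le2Mp_n .
\end{equation}
Split the tail into $M$ groups of Kraft sum $2^{-h}$. A group consisting of one symbol has probability at most $p_n$. Any other group splits into two halves of Kraft sum $2^{-h-1}$. Raising $l_n$ by one and lowering all lengths in one half by one preserves the Kraft sum. By optimality, each half has probability at most $p_n$. This proves \eqref{eq:2M}.

We now prove $\Phi_\theta(l')\ge C(l)$, which is \eqref{eq:crit}, by induction on $\sum l'_i$. Put $x=\kappa(l')$, define $j$ by $2^j\theta\le x<2^{j+1}\theta$, and put $g=2^{j-h}$. Thus $Mg\le x<2Mg$.

\emph{Case 1: $x$ is a multiple of $g$.} By part 1) of Lemma~\ref{lem:tail}, $l'$ extends to a code whose cost is at most the optimal cost plus $C(l')-C(l)-\eps\Lambda(x/\theta)$. This last quantity is therefore nonnegative.

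\emph{Case 2: $x$ is not a multiple of $g$.} Let $d$ be the largest entry of $l'$. Since $x$ is a multiple of $2^{-d}$, we have $2^{-d}\le g/2$ and $x-2^{-d}\ge Mg$. Lowering that entry by one gives a vector $l''$ with $\kappa(l'')=x-2^{-d}$. On $[Mg,2Mg]$ the function $y\mapsto\Lambda(y/\theta)$ has slope $1/(Mg)$. By \eqref{eq:2M},
\[
\Phi_\theta(l'')-\Phi_\theta(l')\le-p_n+\frac{\eps2^{-d}}{Mg}\le-p_n+\frac{\eps}{2M}\le0 .
\]
The induction hypothesis for $l''$ completes the proof.
\end{proof}

From now on, ``stable'' and ``admissible'' are interchangeable. When the earlier lengths are already known, the criterion reduces to an interval.

\begin{corollary}\label{cor:int}
Suppose that $p_1,\ldots,p_n$ determine the first $n-1$ lengths, with values $l_1,\ldots,l_{n-1}$. They determine the $n$th length as well, with value $m$, if and only if
\begin{equation}\label{eq:int}
M:=2^m\Bigl(1-\sum_{i<n}2^{-l_i}\Bigr)\ge2\quad\text{and}\quad\frac{2}{2M+1}<\alpha_n<\frac1{M-1}.
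\end{equation}
Consequently, a source has $N(k)=k$ for all $k$ if and only if there is a sequence $(l_i)$ such that \eqref{eq:int} holds for every $n$ with $m=l_n$. That sequence is then its unique optimal code.
\end{corollary}

\begin{proof}
Write $l^{(m)}=(l_1,\ldots,l_{n-1},m)$, and let $M_m$ be the corresponding value of $M$. Every admissible vector is some $l^{(m)}$ for which $M_m$ is an integer at least $2$. For $M_m\ge\frac32$, the ratio $\kappa(l^{(m+1)})/\kappa(l^{(m)})=(2M_m-1)/(2M_m-2)$ lies in $(1,2]$. Since $\alpha_n=p_n/(p_n+\eps)$, we obtain
\begin{align}
l^{(m)}\text{ beats }l^{(m+1)}&\iff\alpha_n>2/(2M_m+1),\label{eq:b1}\\
l^{(m+1)}\text{ beats }l^{(m)}&\iff\alpha_n<1/(2M_m-1).\label{eq:b2}
\end{align}
If \eqref{eq:int} holds, then \eqref{eq:b1} excludes every larger last entry and \eqref{eq:b2} excludes every smaller one.

Conversely, let $l^{(m)}$ be the only admissible vector. Any other $l^{(m')}$ is beaten, since otherwise sorting it would give a second stable vector. By Lemma~\ref{lem:phi}, it is beaten by $l^{(m)}$. Taking $m'=m+1$ gives the lower bound on $\alpha_n$. Taking $m'=m-1$ gives the upper bound if $M\ge3$, and for $M=2$ that bound is trivial. The last assertion follows by induction on $n$.
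\end{proof}

\begin{remark}
For $n=1$, condition \eqref{eq:int} is the known interval \eqref{eq:LY}. Taking $M=2$ for every $n$ gives $l_n=n$ under the condition $\alpha_n>2/5$. Thus the two main results of \cite{LiuYan} are cases of one family of intervals, each of which is best possible for determining $l_n$ from $p_1,\ldots,p_n$.
\end{remark}

\begin{remark}\label{rem:many}
There can be $2^n$ admissible vectors. Take $p_i=\frac32\,16^{-i}$ for $i\le n$ and any choice of $l_i\in\{4i-1,4i\}$. Then $\lambda=\eps/\kappa(l)$ lies in $(0.9,1.2)$. Let $l'$ first differ from $l$ at $i$. Put $\nu=\lambda$ if $l'_i>l_i$, and $\nu=2\lambda$ otherwise. Since $\Lambda(r)\le\min\{r-1,2(r-1)\}$, the left side of \eqref{eq:crit} minus the right side is at least
\[
\sum_{j\ge i}\bigl[p_j(l'_j-l_j)+\nu(2^{-l'_j}-2^{-l_j})\bigr].
\]
The term $j=i$ is at least $0.3\cdot16^{-i}$, and each later term is at least $-16^{-j}$. So $l$ is admissible.
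\end{remark}

\subsection{A Top-Down Algorithm}

By Remark~\ref{rem:many}, we cannot afford to list the admissible vectors. Their longest common initial segment is that of $l^-$ and $l^+$, so it suffices to find these two.

\begin{theorem}\label{thm:alg}
Given a head $p_1,\ldots,p_n$, the lexicographically first and last admissible vectors can be computed with a number of arithmetic operations and comparisons polynomial in $n$ and $\log(1/p_n)$. Hence so can the largest $k$ for which the head determines the first $k$ lengths, together with these lengths. For rational inputs the algorithm runs in polynomial time.
\end{theorem}

\begin{proof}
Let $x^-$ and $x^+$ be the least and greatest stable numbers. By Lemmas~\ref{lem:F} and~\ref{lem:lattice}, $l^-$ corresponds to the lexicographically first path attaining $F_L(x^-)$, and $l^+$ to the last path attaining $F_L(x^+)$. (Such paths have nonincreasing steps, as in the proof of Lemma~\ref{lem:lattice}.) By Lemma~\ref{lem:convex}, it remains to find $x^-$ and $x^+$.

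\emph{Step 1: reduction to a range of ratio less than $2$.} Put
\begin{align*}
I^-&=\{x\in G:\Delta(x/2)<\eps\le\Delta(x)\},\\
I^+&=\{x\in G:\Delta(x/2)\le\eps<\Delta(x)\}.
\end{align*}
Since $\Delta$ is nondecreasing, each set is an interval of $G$ in which the ratio of any two points is less than $2$. Their endpoints are found by bisection, using \eqref{eq:FH} and Lemma~\ref{lem:convex} to evaluate $F$.

A stable $x$ is beaten by neither $x/2$ nor $2x$, so $\Delta(x/2)\le\eps\le\Delta(x)$. If $\Delta(x/2)=\eps$, then the identity $\Lambda(2r)=\Lambda(r)+1$ shows that $x/2$ is also stable and beats the same numbers as $x$. Stable numbers lie in $G$, so repeated halving ends in $I^-$. Consequently $x^-\in I^-$, and every number that is not stable is beaten by a stable number in $I^-$. Repeated doubling gives the same statements for $x^+$ and $I^+$.

\emph{Step 2: a test for $x^-\le K$.} Given $K\in I^-$, let $J=I^-\cap(0,K]$ and $J'=I^-\setminus J$. We must decide whether $J$ contains a stable number. Note that $F_L=F$ at stable numbers. If $F_L$ has no finite value on $J'$, the answer is therefore yes. Otherwise define, for $x\in J$,
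\[
\varphi(x)=\max_{y\in J'}\bigl[\eps(y/x-1)-F_L(y)\bigr].
\]
Here $y/x-1=\Lambda(y/x)$ by Step 1. We claim that $J$ contains a stable number if and only if
\begin{equation}\label{eq:test}
\min_{x\in J}\bigl[F_L(x)+\varphi(x)\bigr]\le0 .
\end{equation}
If $x\in J$ is stable, then $F_L(y)\ge F(y)\ge F_L(x)+\eps\Lambda(y/x)$ for all $y\in J'$, which gives \eqref{eq:test}. Conversely, let $x\in J$ satisfy $F_L(x)+\varphi(x)\le0$. If $x$ is not stable, it is beaten by a stable $y\in I^-$, and
\[
F_L(y)-F_L(x)\le F(y)-F(x)<\eps\Lambda(y/x).
\]
This is impossible for $y\in J'$, so $y\in J$. The claim follows.

The function $\varphi$ is a maximum of convex functions of $x$, so it is convex. Each of its values is computed by Lemma~\ref{lem:convex} on $J'$, with the linear function $y\mapsto-\eps y/x$. A second application of the lemma, on $J$, decides \eqref{eq:test}. Bisection on $K$ now finds $x^-$ with $O(L)$ tests.

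\emph{Step 3: the other extreme.} To decide whether $x^+\ge K$, take $J=I^+\cap[K,1)$ and $J'=I^+\setminus J$. For $x\in J$ and $y\in J'$ we now have $\Lambda(y/x)=2(y/x-1)$, which is again convex in $x$. Step 2 applies with this expression in place of $y/x-1$.

Every real number handled is a linear combination of $1,p_1,\ldots,p_n$ with rational coefficients of polynomial bit length. This gives the assertion about rational inputs.
\end{proof}

The \emph{top-down algorithm} is now as follows. For $n=1,2,\ldots$, read $p_n$, compute $l^-$ and $l^+$, and output those entries of their common initial segment that have not yet been output. As the $i$th codeword, use the first $l_i$ binary digits of $\sum_{j<i}2^{-l_j}$.

\begin{corollary}\label{cor:top}
The top-down algorithm outputs the $k$th codeword after reading exactly $N(k)$ probabilities. Moreover:
\begin{enumerate}
\item $N(k)<\infty$ if and only if all optimal codes of the source have the same first $k$ lengths.
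\item Consider any procedure that reads the probabilities in order, outputs $l_k$ only after reading $p_k$, and on every source outputs only initial segments of optimal codes. On a source for which $1,p_1,p_2,\ldots$ are linearly independent over $\mathbb{Q}$, it reads at least $N(k)$ probabilities before it has output $l_1,\ldots,l_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first sentence follows from Theorem~\ref{thm:alg}.

1) Necessity holds because the source is a completion of each of its heads. For sufficiency we use compactness, as in \cite{Linder,Chow}. Fix an optimal code, of cost $C^*$, and suppose that $N(k)=\infty$. For each $n\ge k$, let $l$ consist of its first $n$ lengths, and choose an admissible $l'$ that differs from $l$ in the first $k$ entries.

Put $r=\kappa(l)/\kappa(l')$. Extend $l'$ by the remaining lengths of the fixed code, each increased by $\lceil\log r\rceil$. This gives a code. Stability of $l'$ gives $C(l')-C(l)\le-\eps\Lambda(r)\le-\eps\lfloor\log r\rfloor$, so its cost is at most $C^*+\eps$.

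As $n\to\infty$, we have $\eps\to0$, and the $i$th lengths of these codes are at most $(C^*+1)/p_i$. A subsequence therefore converges termwise. By Fatou's lemma, the limit is an optimal code. It differs from the fixed code in the first $k$ lengths.

2) Let $k\le n<N(k)$. There are two admissible vectors that differ in the first $k$ entries. The value of $\Lambda$ in \eqref{eq:crit} is rational, so by linear independence equality holds there only for $l'=l$. Each admissible $l$ is therefore the unique minimizer of $\Phi_{\kappa(l)}$. By Lemma~\ref{lem:phi}, there are two completions on which the procedure must output different first $k$ lengths. It cannot distinguish them after reading $n$ probabilities.
\end{proof}

\subsection{The Number of Probabilities Needed for a Power Law}\label{sec:pow}

We call a source a \emph{power law with exponent $s>1$} if $p_i=\gamma i^{-s}(1+O(1/i))$ for some $\gamma>0$. The Gauss--Kuzmin and Yule--Simon distributions are examples, as is the zeta distribution $Z_s$, given by $p_i=i^{-s}/\zeta(s)$. Put $b=b_s=2^{1/s}$, so that $1<b<2$. The constants implied by $O$ and $\asymp$ depend only on the source. For $Z_s$ they are uniform in $s$ on any fixed interval $[s_0,s_1]\subset(1,\infty)$.

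For a nondecreasing vector or code $l$, let $c_j=\#\{i:l_i\le j\}$. A \emph{cell} is a pair $(i,j)$ of a symbol $i$ and a \emph{level} $j\ge0$. It has \emph{size} $2^{-j-1}$ and \emph{weight} $p_i$. Put $D(l)=\{(i,j):i\le c_j\}$. The size of $D(l)$ is the Kraft sum of $l$, and the weight of its complement is the cost of $l$.

\emph{Exchange rule.} Let $l$ be an admissible vector or an optimal code. If $U$ is a set of cells outside $D(l)$, $V\subseteq D(l)$, and $U$ and $V$ have the same size, then the weight of $U$ is at most the weight of $V$.

To see this, assume that $V$ has finite weight and put $D'=(D(l)\cup U)\setminus V$. Let $l'_i$ be the number of cells of symbol $i$ outside $D'$. The cells of symbol $i$ in $D'$ have total size at least $2^{-l'_i}$, so the Kraft sum of $l'$ is at most that of $l$. Its cost is therefore at least that of $l$, which is the assertion.

\begin{lemma}\label{lem:profile}
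For a power law with exponent $s$ and all sufficiently large $n$, every admissible vector $l$ satisfies $\kappa(l)\asymp\eps\asymp n^{1-s}$ and
\begin{align}
c_j+1&\asymp\min\{n,b^j\},\label{eq:p1}\\
c_{j+e}&=\min\{n,b^ec_j\}+O(b^e)\label{eq:p2}
\end{align}
for all integers $j,e\ge0$.
\end{lemma}

\begin{proof}
We have $p_i^{-1/s}=\gamma^{-1/s}(i+O(1))$. If $c_j<n$ and $c_{j+1}\ge2$, exchange the cell $(c_j+1,j)$ with the last two cells of $D(l)$ at level $j+1$. This gives $p_{c_j+1}\le2p_{c_{j+1}-1}$. Hence $c_{j+1}\le bc_j+O(1)$, which also holds trivially in the excluded cases.

If $c_j\ge1$ and $c_{j+1}\le n-2$, exchange $(c_j,j)$ with the first two cells outside $D(l)$ at level $j+1$. This gives $2p_{c_{j+1}+2}\le p_{c_j}$. Hence $c_{j+1}\ge bc_j-O(1)$ whenever $c_{j+1}\le n-2$.

Let $h$ be the last level with $c_h\le n-2$, and put $\beta=c_hb^{-h}$. Summing a geometric series gives $|c_j-\beta b^j|\le A$ for $j\le h$, with a constant $A$. For $j>h$ we have $c_j\ge n-1$ and $\beta b^j\ge bc_h\ge n-O(1)$. Therefore
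\begin{equation}\label{eq:p3}
c_j=\min\{n,\beta b^j\}+O(1)\qquad(j\ge0),
\end{equation}
and \eqref{eq:p2} follows.

Since $c_0=0$, we have $\beta\le A$. To bound $\beta$ below, use the vector $l'_i=2\lfloor\log i\rfloor+2$, which has $\kappa(l')\ge\frac12$. By \eqref{eq:crit}, $C(l)\le C(l')+1=O(1)$. So for a fixed integer $i_0\ge A+1$, the length $l_{i_0}$ is at most a constant $j_0$. For large $n$ we have $c_{j_0}\le2^{j_0}\le n-2$, and thus $\beta b^{j_0}\ge i_0-A\ge1$. Hence $\beta\asymp1$, and \eqref{eq:p3} gives \eqref{eq:p1}.

Finally, $l_{n-1}=h+1$, and $c_h\asymp n$ gives $2^{-h}\asymp n^{-s}\asymp p_{n-1}$. Put $r=2^{-h-2}/\kappa(l)$. Raising $l_{n-1}$ by one in \eqref{eq:crit} gives $p_{n-1}\ge\eps\Lambda(1+r)$. As $p_{n-1}/\eps\to0$, for large $n$ this implies $r\le\frac14$ and $p_{n-1}\ge\eps r$. Lowering $l_{n-1}$ by one then gives $p_{n-1}\le4\eps r$. Hence $\kappa(l)\asymp\eps$.
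\end{proof}

The next lemma shows that an arbitrary change of the tail has no more effect on the first lengths than a small change of the exponent.

\begin{lemma}\label{lem:compare}
There are constants $A$ and $n_0$ with the following property. Let $s_0\le s<t\le s_1$ and $n\ge n_0$. Let $l$ and $l'$ be admissible for the first $n$ probabilities of $Z_s$ and $Z_t$, respectively. Suppose that they first differ at $i$, that $l_i<l'_i$, and that $i^sn^{1-s}\le1/A$. Then
\[
t-s\le A(i/n)^{s-1}.
\]
\end{lemma}

\begin{proof}
The implied constants below do not depend on $A$. Put $\delta=t-s$ and $a=l_i$, and let $c'_j$ be the counts for $l'$. Then $c_j=c'_j$ for $j<a$, and $c'_a<i\le c_a$. We have $c_{a-1}<i=o(n)$, so \eqref{eq:p1} gives $i\asymp b_s^a\asymp b_t^a$. In particular, $2^a\asymp i^s$.

Since $\kappa(l')=O(n^{1-s})$, we can choose a level $d$ with $\kappa(l')\le2^{-d-1}\asymp n^{1-s}$. Put $e=d-a$. Then $2^{-e}\asymp i^sn^{1-s}$, so $e$ exceeds any prescribed constant if $A$ is large enough. Also $b_t^d\le b_s^d=O(n^{1-1/s})=o(n)$. By \eqref{eq:p1} and \eqref{eq:p2},
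\begin{align*}
c_d&=b_s^{e+1}(c_{a-1}+O(1))\asymp b_s^e\,i,\\
c'_d&=b_t^{e+1}(c_{a-1}+O(1))\asymp b_t^e\,i .
\end{align*}
Put $y_1=\min\{c_d,c'_d\}$ and $y_2=\max\{c_d,c'_d\}+1$. Then $1\le y_1<y_2\le n$. Since $1-(b_t/b_s)^{e+1}=O(e\delta)$, we obtain
\begin{equation}\label{eq:y}
(i/y_1)^t=O(2^{-e}),\qquad\frac{y_2-y_1}{y_2}=O\Bigl(e\delta+\frac1i\Bigr).
\end{equation}

The cell $u=(i,a)$ lies in $D(l)\setminus D(l')$. Hence the finite set $E=D(l')\setminus D(l)$ has size at least
\[
2^{-a-1}+\kappa(l)-\kappa(l')\ge2^{-a-1}-2^{-d-1}.
\]
Every cell $(m,j)\in E$ has $j>a$ and $m>c_{a+1}$, and also $y_2>c_{a+1}$. Since $c_{a+1}\ge\max\{i,b_si-O(1)\}$, there is a constant $\rho<1$ with $i/m\le\rho$ for all these $m$, and with $i/y_2\le\rho$.

Suppose that $E$ had size at least $2^{-a-1}$. By (P1), it would contain a set $V$ of exactly that size. Exchanging $u$ and $V$ in $l$ and in $l'$ would give
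\[
\sum_{(m,j)\in V}(i/m)^s\le1\le\sum_{(m,j)\in V}(i/m)^t,
\]
which is impossible. So $E$ has size less than $2^{-a-1}$. Its cells of level at most $d$ then have total size at most $2^{-a-1}-2^{-d-1}$, and this total is a multiple of $2^{-d-1}$. Adding deeper cells by (P1), we find $V\subseteq E$ of size exactly $2^{-a-1}-2^{-d-1}$.

The cell $(y_1,d)$ lies in both $D(l)$ and $D(l')$, and the cell $(y_2,d)$ lies in neither. Exchange $u$ with $V\cup\{(y_2,d)\}$ in $l$, and with $V\cup\{(y_1,d)\}$ in $l'$. This gives
\[
\sum_{(m,j)\in V}(i/m)^s+(i/y_2)^s\ \le\ 1\ \le\sum_{(m,j)\in V}(i/m)^t+(i/y_1)^t .
\]
It follows that
\[
1\le\rho^\delta+(i/y_1)^t-(i/y_2)^t\le\rho^\delta+t\,(i/y_1)^t\,\frac{y_2-y_1}{y_2}.
\]
As $1-\rho^\delta\asymp\delta$, \eqref{eq:y} yields $\delta=O(2^{-e}(e\delta+1/i))$. For large $e$ the term $2^{-e}e\delta$ is absorbed by the left side. Hence $\delta=O(2^{-e}/i)=O((i/n)^{s-1})$.
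\end{proof}

\begin{lemma}\label{lem:count}
Choose an optimal code $l(s)$ of $Z_s$ for each $s\in[s_0,s_1]$. For $k\ge2$, the interval $[s_0,s_1]$ can be partitioned into $O(k\log k)$ intervals, possibly single points, on each of which the first $k$ lengths of $l(s)$ are constant.
\end{lemma}

\begin{proof}
Put $W_a(s)=\sum_{j>a}c_j(s)2^{a-j}$. The Kraft equality gives $W_0=2$, and $W_a=2W_{a-1}-c_a$. So each $W_a$ is an integer. Letting $n\to\infty$ in \eqref{eq:p1} gives $c_j+1\asymp b_s^j$, and hence $W_a=O(c_a+1)$.

We claim that $W_a(s)\ge W_a(t)$ for $s<t$. Otherwise take the least $a$ for which this fails. Then $i:=c_a(s)>c_a(t)$, so $(i,a)\in D(l(s))\setminus D(l(t))$. The cells of $D(l(t))\setminus D(l(s))$ at levels greater than $a$ have total size at least $2^{-a-1}(W_a(t)-W_a(s))\ge2^{-a-1}$. Their symbols $m$ all exceed $i$. By (P1), some set $V$ of these cells, possibly infinite, has size exactly $2^{-a-1}$. The exchange rule gives $\sum_V(i/m)^s\le1\le\sum_V(i/m)^t$, a contradiction.

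Now let $s<t$, and suppose that $l(s)$ and $l(t)$ differ in the first $k$ lengths. At the first level $a$ where their counts differ, we have $W_a(s)>W_a(t)$ and $c_a(s)<c_a(t)$. Moreover $c_a(s)<k$, since otherwise the first $k$ lengths would agree. So $a\le B\log k$ and $W_a(s)\le Bk$ for an integer constant $B$. The function
\[
\Psi(s)=\sum_{0\le a\le B\log k}\min\{W_a(s),Bk\}
\]
is nonincreasing and takes $O(k\log k)$ integer values, and we have just seen that $\Psi(s)>\Psi(t)$. Its level sets form the required partition.
\end{proof}

\begin{theorem}\label{thm:pow}
\begin{enumerate}
\item For every power law with exponent $s>1$ there is an $\eta>0$ such that, whenever $k\le n<\eta k^{s/(s-1)}$, no $k$-tuple begins an optimal code of every completion of $p_1,\ldots,p_n$. In particular, $N(k)\ge\eta k^{s/(s-1)}$ for all $k$.
\item For Lebesgue-almost every $s>1$, the zeta distribution $Z_s$ satisfies
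\[
N(k)=O\bigl(k^{s/(s-1)}(\log k)^{3/(s-1)}\bigr)\qquad(k\ge2),
\]
with a constant depending on $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By taking $\eta$ small, we may assume that $k$, $n$ and $\eps/p_k\asymp k^sn^{1-s}$ are all as large as we wish. Suppose that $(l_1,\ldots,l_k)$ begins an optimal code of every completion. By Lemma~\ref{lem:phi}, for each dyadic rational $\theta\in(0,1)$ there is an admissible minimizer $l^\theta$ of $\Phi_\theta$ that begins with this tuple.

Put $a=l_k-1$. The counts $c_0,\ldots,c_a$ are the same for all $l^\theta$, and $c_a<k\le c_{a+1}$. By \eqref{eq:p1}, we have $2^{-a}=O(p_k)$ and $i:=c_a\asymp k$. Applying \eqref{eq:p1} at level $l_i$ gives $2^{-l_i}=O(p_k)$. Also $i+1\le k$ and $l_{i+1}\ge l_i+1$.

By \eqref{eq:p2}, the counts of any two of the vectors $l^\theta$ at level $a+e$ differ by $O(b^e)$. Since $\kappa=1-\sum_jc_j2^{-j-1}$ and $b<2$, their values of $\kappa$ differ by $O(2^{-a})=O(p_k)$. Let $\kappa_0\asymp\eps$ be one of these values. For small $\eta$, all of them lie within $\kappa_0/20$ of $\kappa_0$, and $2^{-l_i}\le\kappa_0/20$.

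Take $\theta=5\kappa_0/8$ and $\theta'=7\kappa_0/8$. On $[0.9\kappa_0,1.1\kappa_0]$, the functions $\Lambda(x/\theta)$ and $\Lambda(x/\theta')$ are affine with slopes $1/\theta$ and $1/\theta'$. Raising the $i$th entry of $l^\theta$ by one cannot decrease $\Phi_\theta$. Lowering the $(i+1)$st entry of $l^{\theta'}$ by one cannot decrease $\Phi_{\theta'}$. These two facts give
\[
p_i2^{l_i}\ge\frac{\eps}{2\theta},\qquad p_{i+1}2^{l_{i+1}}\le\frac{\eps}{\theta'} .
\]
Therefore $p_{i+1}/p_i\le\theta/\theta'=5/7$, which is false for large $i$.

2) It suffices to treat almost every $s$ in a fixed interval $[s_0,s_1]$. Let $k=2^m$ and $\delta=1/(km^3)$. The points within distance $\delta$ of an endpoint of the partition in Lemma~\ref{lem:count} form a set of measure $O(m^{-2})$. By the Borel--Cantelli lemma, for almost every $s$ and all large $m$, the codes $l(s-\delta)$, $l(s)$ and $l(s+\delta)$ have the same first $k$ lengths.

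Fix such an $s$. Let $A$ be as in Lemma~\ref{lem:compare}, and put
\[
n=\bigl\lceil k\,(4A/\delta)^{1/(s-1)}\bigr\rceil .
\]
Then $A(k/n)^{s-1}\le\delta/4$, and $n^\delta\le2$ for large $m$. For $i\le k$ and $\sigma\in\{s-\delta,s\}$, it follows that
\[
A(i/n)^{\sigma-1}\le\delta/2,\qquad i^\sigma n^{1-\sigma}\le\frac{k\delta}{2A}\le\frac1A .
\]
Suppose that a vector $l$, admissible for the first $n$ probabilities of $Z_s$, first differs from $l(s)$ at some $i\le k$. If $l_i<l_i(s)$, apply Lemma~\ref{lem:compare} to $l$ and the first $n$ lengths of $l(s+\delta)$. If $l_i>l_i(s)$, apply it to the first $n$ lengths of $l(s-\delta)$ and $l$. Either way we obtain $\delta\le\delta/2$, a contradiction.

Hence $N(k)\le n=O(k^{s/(s-1)}m^{3/(s-1)})$ for all large powers of two. The bound extends to all $k\ge2$ because $N$ is nondecreasing.
\end{proof}

\begin{remark}
Since $\eps\asymp n^{1-s}$ and $p_k\asymp k^{-s}$, the theorem has a simple reading. One must continue until the \emph{total} unread probability is at most of the order of the single probability $p_k$. For almost every zeta distribution, it suffices to continue until it falls to a small constant times $p_k/(\log k)^3$. For the Gauss--Kuzmin distribution, part 1) shows that the first $k$ lengths require $\Omega(k^2)$ probabilities.
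\end{remark}

\section{Conclusion}

We have characterized the first $n$ lengths of optimal binary prefix codes over all finite-entropy sources with given first $n$ probabilities. The criterion yields exact intervals for the sources that need no probabilities beyond the current one. It also yields a top-down algorithm, with polynomially many operations per probability read, that outputs each initial segment of the code as soon as it is determined. For power laws $p_i=\gamma i^{-s}(1+O(1/i))$, the first $k$ lengths need $\Omega(k^{s/(s-1)})$ probabilities, and this exponent is exact for almost every zeta distribution.

Two questions remain. The upper bound in Theorem~\ref{thm:pow} does not cover any particular exponent, such as $s=2$. We also do not know whether one can decide in polynomial time that a single length is determined when an earlier length is not.

\end{document}
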